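\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The Convergence Time of Exact Max-Consensus Over Noiseless Fading Wireless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast $n$ agents on a fixed strongly connected digraph of diameter $D$ can agree exactly on the largest of their real initial values. Communication is synchronous, full-duplex and noiseless. Each agent hears an average of its transmitting neighbors' signals, with unknown positive weights. Molinari, Agrawal, Sta\'nczak and Raisch proposed a finite-time protocol for this setting, without a bound on the time. We give a protocol for anonymous agents that know nothing about the network. It achieves max-consensus within $O(nD)$ iterations for every realization of the fading. With private coins that the channel cannot foresee, it needs only $O(D\log(n/\delta))$ iterations with probability at least $1-\delta$. If $D$ is known, a simpler protocol needs at most $nD$ iterations. For i.i.d.\ fading with a density and $2\le D\le n/2$, we also prove lower bounds for a worst-case graph and initial state. No anonymous protocol can guarantee fewer than $(n-D+1)D$ iterations, even almost surely, and every protocol needs $\Omega(D\log n/\log D)$ iterations with probability tending to one as $n$ grows.
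\end{abstract}

\section{Introduction}
In a max-consensus problem, each agent of a network holds a number, and all agents have to learn the largest one. Leader election and distributed task assignment are typical applications. If an agent can read the messages of its neighbors separately, repeated local maximization solves the problem in at most $D$ iterations, where $D$ is the network diameter~\cite{nejad}. Variants with random broadcasts~\cite{iutzeler} and with unreliable links~\cite{rikos,stich} have also been analyzed.

On a wireless channel, separating the messages is expensive. When all neighbors transmit at once, the cost of an iteration does not depend on their number, but the receiver obtains only a weighted average. Molinari, Sta\'nczak and Raisch~\cite{ideal} approached max-consensus from such averages by means of broadcast authorizations, for a channel without fading. Molinari, Agrawal, Sta\'nczak and Raisch~\cite{source} extended the approach to unknown fading coefficients. Their main result \cite[Theorem~2]{source} states that a switching protocol achieves max-consensus in finite time on every strongly connected digraph. It gives no bound on that time, and the savings over time-division access are supported by simulations. In fact, that protocol has no guaranteed deadline even for three agents (Example~\ref{ex:stall} below).

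Time bounds are known in related models. For quantized values, the maximum can be found bit by bit~\cite{abari}. The scheme in~\cite{scalable} tolerates noise and takes $O(p+\log n)$ iterations for $p$-bit values on a star with $n$ agents, assuming a coordinator and unit channel gains. In undirected beeping networks with $p$-bit identifiers, a leader can be elected in $O(D+p)$ rounds~\cite{dufoulon}. These bounds grow with the word length. For arbitrary values on a single-hop collision channel, randomized elimination finds the maximum in $O(\log n)$ expected steps~\cite{martel,shiau}. Such algorithms can be emulated on multi-hop radio networks, at the price of further logarithmic factors and of schedules that depend on network parameters~\cite{bgi}.

We work in the channel model of~\cite{source}, with real initial values, and prove the following.
\begin{enumerate}
\item Anonymous agents that know neither $n$ nor $D$ can achieve max-consensus in $O(nD)$ iterations, for every initial state and every sequence of positive fading coefficients. If the fading does not depend on the agents' future coin tosses, the same protocol needs $O(D\log(n/\delta))$ iterations with probability at least $1-\delta$ (Theorem~\ref{thm:main}).
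\item If $D$ is known, $nD$ iterations always suffice (Theorem~\ref{thm:known}).
\item For i.i.d.\ fading with a density and $2\le D\le n/2$, the order $nD$ is the best worst-case guarantee that an anonymous protocol can give. For known $D=o(n)$, the leading constant $1$ is optimal as well. For fixed $\delta$, the probabilistic bound is optimal among all protocols up to a factor $O(\log D)$ (Theorem~\ref{thm:lower}).
\end{enumerate}
We are not aware of an earlier upper bound in this model that is uniform in the initial values, or of a lower bound beyond the trivial bound $D$.

Several ingredients are borrowed. The state update and the use of authorizations come from~\cite{ideal,source}. Our waves are an analog version of beep waves~\cite{gh}, which were adapted to directed graphs in~\cite{cd}. Elimination by a random sample follows~\cite{martel,shiau}, and multiplicative control of transmission probabilities is classical in contention resolution~\cite{hajek,cjp}. The lower bound is similar in spirit to the order-invariance argument of~\cite{fl}, with measure theory in place of Ramsey's theorem.

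Section~\ref{sec:system} describes the model. Section~\ref{sec:known} treats a known diameter, and Section~\ref{sec:main} removes this knowledge and adds the logarithmic bound. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists open questions.

\subsection{Notation}
For a digraph $(\cN,\mathcal{A})$, the neighbors of node $i$ are the elements of $N_i:=\{j\mid (j,i)\in\mathcal{A}\}$. The distance from a set of nodes to $i$ is the length of a shortest directed path from that set to $i$. The diameter $D$ is the largest distance from one node to another. We write $\mathbf{1}\{\cdot\}$ for an indicator. The symbol $\bot$ stands for silence, and $\max(x,\bot):=x$.

\section{System Description}\label{sec:system}
\subsection{Max-Consensus in Multi-agent Systems}
There are $n\ge2$ agents on a fixed strongly connected digraph $(\cN,\mathcal{A})$. They share an iteration counter $k=0,1,\dots$ Agent $i$ has an information state $x_i(k)$, with initial value $x_i(0)=x_{i0}\in S:=[S_{\min},S_{\max}]$, where $S_{\min}<S_{\max}$. Let $x^*:=\max_i x_{i0}$, and let $m\le n$ be the number of distinct initial values. The \emph{convergence time} is
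\[
\bar k:=\inf\{k\mid x_i(k')=x^*\ \text{for all } i\in\cN,\ k'\ge k\}.
\]
As in~\cite{source}, the agents need not detect that this time has passed.

\subsection{Communication System}
At iteration $k$, agent $j$ chooses an action $\omega_j(k)\in S\cup\{\bot\}$. Unless it is silent, it sends $\omega_j(k)$ and a constant pilot, which takes two time slots. On the arc $(j,i)$, both are multiplied by the same unknown coefficient $\xi_{ij}(k)>0$. Transceivers are full-duplex and there is no noise. After undoing the affine power scaling of \cite[Section~II-D]{source}, agent $i$ observes
\begin{equation}\label{eq:Y}
Y_i(k):=\Big(\sum_j\xi_{ij}(k)\,\omega_j(k),\ \sum_j\xi_{ij}(k)\Big),
\end{equation}
where the sums run over the transmitting $j\in N_i$. We let $u_i(k)$ be the ratio of the two entries, with $u_i(k):=\bot$ if no neighbor transmits. Apart from the detection of silence, our protocols use only the following property.

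\begin{observation}\label{obs:avg}
Suppose that some neighbor of $i$ transmits and that all values transmitted by neighbors of $i$ are at least $a$. Then $u_i(k)\ge a$, with strict inequality if one of these values exceeds $a$. The same holds with the inequalities reversed.
\end{observation}

For the lower bounds, we need a general notion of protocol and a statistical channel model.

\begin{definition}[Protocol]\label{def:protocol}
Each agent has an independent private random seed, uniform on $[0,1]$. A \emph{protocol} specifies $\omega_i(k)$ and $x_i(k)$ as Borel functions of $x_{i0}$, the seed of $i$, and $Y_i(0),\dots,Y_i(k-1)$. It is \emph{anonymous} if these functions are the same for all $i$.
\end{definition}

\begin{assumption}\label{ass:iid}
The coefficients $\xi_{ij}(k)$ are i.i.d., have a density on $(0,\infty)$, and are independent of the seeds.
\end{assumption}

This covers the Rayleigh and Rician models of~\cite{source}. Our upper bounds do not use it.

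\subsection{Benchmark Protocols}
The \emph{standard approach} gives every agent its own time slot and takes local maxima. In the worst case it uses $nD$ slots.

In the switching protocol of~\cite{source}, agent $i$ transmits $x_i(k)$ if its authorization $y_i(k)$ equals $1$, and updates
\begin{equation}\label{eq:update}
x_i(k+1)=\max(x_i(k),u_i(k)).
\end{equation}
Initially $y_i(0)=1$. For $k=4,8,16,\dots$ the agent sets $y_i(k+1)=\prod_{t=k/2}^{k}y_i(t)$. For all other $k$ it sets $y_i(k+1)=\mathbf{1}\{x_i(k+1)=x_i(k)\}$.

\begin{example}\label{ex:stall}
Run this protocol on the path $a\leftrightarrow b\leftrightarrow c$ with initial values $2,0,1$. Let $h(k):=\xi_{ba}(k)/(\xi_{ba}(k)+\xi_{bc}(k))$, and suppose that $h(0)<\dots<h(K-1)$. By induction on $k<K$, agents $a$ and $c$ keep their states and authorizations, while $x_b(k+1)=1+h(k)>x_b(k)$. Thus $b$ is silent at iterations $1,\dots,K$, and $x_c(K)=1$. Under Assumption~\ref{ass:iid}, this gives $\Prob(\bar k>K)\ge1/K!$ for every $K$. If $h$ increases forever, then $\bar k=\infty$. Hence \cite[Theorem~2]{source} can hold at most in the almost-sure sense.
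\end{example}

\section{Max-Consensus Protocol for Known Diameter}\label{sec:known}
\subsection{Protocol Design}
In both of our protocols, update~\eqref{eq:update} is applied only to averages of information states. By Observation~\ref{obs:avg}, the states are therefore non-decreasing and bounded by $x^*$. In particular, max-consensus persists once it has been reached.

We call agent $i$ a \emph{candidate} as long as $x_i=x_{i0}$. An agent that loses this status never regains it. Throughout, $o$ denotes a fixed agent with initial value $x^*$. It is always a candidate.

In Example~\ref{ex:stall}, an agent is silenced just when it has something new to report. We use the opposite rule: an agent that hears a signal keeps transmitting until the end of the current period. With $y_i(0)=1$, the protocol consists of~\eqref{eq:update} and
\begin{equation}\label{eq:known}
y_i(k+1)=
\begin{cases}
\mathbf{1}\{x_i(k+1)=x_{i0}\}, & D\mid k+1,\\
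\max\big(y_i(k),\mathbf{1}\{u_i(k)\ne\bot\}\big), & \text{else}.
\end{cases}
\end{equation}

\subsection{Convergence of the System}
\begin{theorem}\label{thm:known}
On a strongly connected digraph of diameter $D$, protocol \eqref{eq:update}--\eqref{eq:known} satisfies $\bar k\le mD\le nD$ for every initial state and all positive fading coefficients.
\end{theorem}
\begin{proof}
Consider a period of $D$ iterations that starts at a multiple of $D$. At its start, exactly the candidates are authorized. Let $\mu$ be their smallest value. By induction and Observation~\ref{obs:avg}, every value transmitted during the period is at least $\mu$.

Suppose that $\mu<x^*$. After $t\le D$ iterations, every agent within distance $t$ from $o$ has a state greater than $\mu$ and, if $t<D$, is authorized. This follows by induction on $t$ from the strict part of Observation~\ref{obs:avg}. So all candidates with value $\mu$ are eliminated in this period.

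This can happen at most $m-1$ times. If $\mu=x^*$, the same induction shows that all states equal $x^*$ at the end of the period.
\end{proof}

\section{Max-Consensus Protocol for Unknown Networks}\label{sec:main}
\subsection{Key idea}
Doubling the period according to a fixed schedule would let it grow far beyond $D$. Instead, agents will double it only when they have evidence that it is too short. The following procedure provides such evidence.

\begin{definition}[Wave]
A \emph{wave} of length $L$ consists of $L$ steps, in each of which update~\eqref{eq:update} is applied. Its \emph{initiators} transmit their states in step~$1$. Any other agent is \emph{reached} in the first step $t$ in which it receives a signal. If $t<L$, it transmits its state in step $t+1$. If $t=L$, it \emph{overflows}. In all other steps, agents are silent.
\end{definition}

\begin{proposition}\label{prop:wave}
Let all agents execute a wave of length $L$ with initiator set $I$. If $L>D$, no agent overflows. If $I\ne\emptyset$, all initiators have states at least $a$, and no agent overflows, then all other agents are reached and all states are at least $a$ after the wave.
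\end{proposition}
\begin{proof}
If $I=\emptyset$, nobody transmits. Otherwise, by induction, the agents reached in step $t$ are exactly those at distance $t$ from $I$, and they receive a value of at least $a$. If there is no overflow, no agent is at distance $L$, so none is farther away. This is always the case for $L>D$.
\end{proof}

Two further mechanisms are needed. First, agents must agree on the wave length, and a temporary disagreement must not make it grow too much. Second, a logarithmic bound requires the elimination of many candidates at once. For this purpose, one wave is started by a random sample of the candidates.

\subsection{Protocol Design}
Besides $x_i$, agent $i$ stores a \emph{level} $\ell_i$ and a probability $p_i$, both initially equal to $1$. \emph{Round} $t$ consists of the control iteration $2t$ and the data iteration $2t+1$. Define
\[
c(\ell):=S_{\max}-\frac{S_{\max}-S_{\min}}{\ell},\qquad E_\ell:=3\cdot2^\ell+1 .
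\]
The function $c$ is strictly increasing and takes values in $S$. The \emph{epochs of level $\ell$} are the consecutive intervals of $E_\ell$ rounds, counted from round $0$. An agent takes part in such an epoch if it has level $\ell$ at its start, and for as long as it keeps that level.

\emph{Control iterations.} Every agent transmits $c(\ell_i)$, and the information states stay unchanged. An agent that receives less than $c(\ell_i)$ in the first round of an epoch in which it takes part is a \emph{border agent} for that epoch.

\emph{Data iterations.} Every agent applies~\eqref{eq:update}. An agent that is not taking part in an epoch is silent. An agent that takes part in an epoch of level $\ell$ uses the $E_\ell$ data iterations for three waves of length $2^\ell$ and one test, in this order:
\begin{itemize}
\item \emph{Wave 1.} Each candidate initiates with probability $p_i$, using a fresh private coin. After the wave, a candidate halves $p_i$ if it initiated or was reached, and doubles $p_i$ otherwise.
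\item \emph{Wave 2.} Each remaining candidate initiates.
\item \emph{Test.} Each agent transmits its state once.
\item \emph{Wave 3.} Each agent whose state increased in the test initiates.
\end{itemize}
In addition, border agents initiate all three waves.

\emph{Level update.} At the end of a round, an agent increases $\ell_i$ by one and resets $p_i$ to $1$ if, in that round, it overflowed or received more than $c(\ell_i)$ in the control iteration.

The protocol is anonymous and involves no network parameter. Each $p_i$ is a power of two. A candidate with $p_i=1$ always initiates Wave~1, so $p_i\le1$ at all times.

\subsection{Agreement on the Level}
Let $\bar\ell:=\lfloor\log_2D\rfloor+1$. Then $D<2^{\bar\ell}\le2D$ and $\bar\ell\le D<n$, so that
\begin{equation}\label{eq:sums}
E_{\bar\ell}\le7D,\qquad \sum_{\ell=1}^{\bar\ell}E_\ell\le 6\cdot2^{\bar\ell}+\bar\ell\le13D .
\end{equation}

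\begin{proposition}\label{prop:level}
No level ever exceeds $\bar\ell$.
\end{proposition}
\begin{proof}
Consider the first round at whose end some agent passes level $\bar\ell$. Until then no control signal exceeds $c(\bar\ell)$, so the cause is an overflow in an epoch of level $\bar\ell$. Let $\mathcal{P}$ be the set of agents that had level $\bar\ell$ at the start of this epoch. All of them have executed the whole wave in question. If $\mathcal{P}=\cN$, the overflow contradicts Proposition~\ref{prop:wave}.

Otherwise, by Observation~\ref{obs:avg}, every agent of $\mathcal{P}$ with a neighbor outside $\mathcal{P}$ is a border agent, and hence an initiator. For $i\in\mathcal{P}$, take a shortest path from $\cN\setminus\mathcal{P}$ to $i$ and delete its first node. This leaves a path $i_0,\dots,i_d=i$ inside $\mathcal{P}$, where $i_0$ is an initiator and $d\le D-1$. By induction, $i_t$ is an initiator or is reached no later than step $t$, whatever the agents outside $\mathcal{P}$ transmit. Since $d<2^{\bar\ell}$, agent $i$ does not overflow. This is a contradiction.
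\end{proof}

A round is \emph{mixed} if the levels at its start are not all equal. An epoch of level $\ell$ is \emph{good} if all agents have level $\ell$ both at its start and after the level update of its last round. All agents take part in a good epoch, and it has no border agents and no overflows.

\begin{proposition}\label{prop:waste}
At most $D\log_2D$ rounds are mixed. At most $D\log_2D+26D$ rounds lie outside good epochs.
\end{proposition}
\begin{proof}
Consider the first mixed round with minimum level $\ell$, and an agent $j$ of higher level. By Observation~\ref{obs:avg}, from then on every agent of level $\ell$ that has a neighbor of higher level moves up. After $t$ rounds, all agents within distance $t$ from $j$ are above level $\ell$. So at most $D$ mixed rounds have minimum level $\ell$. Only the values $1\le\ell\le\bar\ell-1$ can occur, which proves the first claim.

Levels never decrease, so the rounds at whose start all agents have level $\ell$ form an interval. Good epochs cover this interval, except for at most $E_\ell$ rounds at each end. The second claim follows from~\eqref{eq:sums}.
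\end{proof}

\subsection{Convergence of the System}
\begin{lemma}\label{lem:det}
In a good epoch, let $\mu$ be the smallest value of a candidate after Wave~1. If $\mu=x^*$, the epoch ends in max-consensus. Otherwise, all states exceed $\mu$ at its end.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:wave}, all states are at least $\mu$ after Wave~2. This settles the case $\mu=x^*$.

Let $\mu<x^*$, and let $\mathcal{Z}$ be the set of agents with state $\mu$ after Wave~2. We may assume that $\mathcal{Z}\ne\emptyset$. Since $o\notin\mathcal{Z}$ and the graph is strongly connected, some agent in $\mathcal{Z}$ has a neighbor outside $\mathcal{Z}$. By Observation~\ref{obs:avg}, its state increases in the test. Thus Wave~3 has an initiator, and every initiator has a state greater than $\mu$. Apply Proposition~\ref{prop:wave} with $a$ equal to the smallest of these states.
\end{proof}

Agents enter a level at different times, so their probabilities $p_i$ can be very different. We therefore measure progress by weight rather than by the number of candidates. With $g:=1.02$, define
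\begin{equation}\label{eq:Phi}
P:=\sum_{i\text{ candidate}}p_i,\qquad
\Phi:=\Big(\frac{P}{p_o}\Big)^{2}g^{|\log_2(2P)|}\ \ge1 .
\end{equation}
We call the fading \emph{non-anticipating} if the coins tossed at an iteration are independent of all earlier coins and all earlier fading coefficients. This includes every fixed sequence of coefficients, the model of Assumption~\ref{ass:iid}, and an adversary that sees the past and the present.

\begin{lemma}\label{lem:drift}
Let the fading be non-anticipating. Suppose that all agents have level $\ell$ at the start of an epoch of level $\ell$, and let $\Phi$ be the value of~\eqref{eq:Phi} at that time. Let $\Phi'$ be its value at the end if the epoch is good and ends without max-consensus, and let $\Phi':=0$ otherwise. Then, conditionally on the history before the epoch,
\[
\Exp\,\Phi'\le0.996\,\Phi .
\]
\end{lemma}
\begin{proof}
Let $I$ be the initiator set of Wave~1. Put $\sigma:=\log_2(2P)$, and put $\zeta:=1$ if $I=\emptyset$ and $\zeta:=-1$ otherwise. Suppose that $\Phi'\ne0$. By Proposition~\ref{prop:wave}, every surviving candidate, including $o$, multiplies its probability by $2^{\zeta}$. Let $\gamma\in(0,1]$ be the fraction of the initial weight $P$ that belongs to the survivors. Since $g\le2$,
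\begin{equation}\label{eq:ratio}
\frac{\Phi'}{\Phi}=\gamma^2g^{|\sigma+\zeta+\log_2\gamma|-|\sigma|}
\le\gamma\, g^{|\sigma+\zeta|-|\sigma|}.
\end{equation}

\emph{Case 1: $P\ge1$ or $P\le1/4$.} If $P\ge1$, then $\sigma\ge1$ and $\Prob(I=\emptyset)\le e^{-P}<0.37$. If $P\le1/4$, then $\sigma\le-1$ and $\Prob(I\ne\emptyset)\le1/4$. In both situations, $|\sigma+\zeta|-|\sigma|$ equals $-1$ with probability at least $0.63$, and equals $1$ otherwise. Hence
\[
\Exp\,\Phi'/\Phi\le0.37g+0.63/g<0.996 .
\]

\emph{Case 2: $1/4<P<1$.} Let $\theta$ be the largest candidate value such that the candidates with values at least $\theta$ have weight at least $P/2$. The candidates below $\theta$ have weight at most $P/2$, and so have those above $\theta$. Consider the event that $I$ is non-empty and contains no candidate below $\theta$. By independence of the coins, its probability is at least
\[
(1-P/2)(1-e^{-P/2})\ge\tfrac12(1-e^{-1/8})>\tfrac1{18}.
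\]
Suppose that this event occurs and $\Phi'\ne0$. By Proposition~\ref{prop:wave}, all states are at least $\theta$ after Wave~1. By Lemma~\ref{lem:det}, they all exceed $\theta$ at the end. Thus $\gamma\le1/2$, and~\eqref{eq:ratio} gives $\Phi'/\Phi\le g/2$. Since $\Phi'/\Phi\le g$ always,
\[
\Exp\,\Phi'/\Phi\le g\,(1-\tfrac1{36})<0.996 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $n$ agents on a strongly connected digraph of diameter $D$ run the protocol of this section, from any initial state with $m$ distinct values.
\begin{itemize}
\item[(a)] For all positive fading coefficients and all outcomes of the coins,
\[
\bar k\le2D\,(7m+\log_2D+26)=O(nD).
\]
\item[(b)] There is an absolute constant $C$ such that, for non-anticipating fading and every $\delta\in(0,1)$,
\[
\Prob\big(\bar k\le C\,D\ln(n/\delta)\big)\ge1-\delta .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $G_\ell$ be the number of good epochs of level $\ell$ that end without max-consensus. By Lemma~\ref{lem:det}, each of them removes a non-maximal value from the set of candidate values. Hence $\sum_\ell G_\ell\le m-1$. By Proposition~\ref{prop:waste}, some good epoch therefore ends in max-consensus. Counting the rounds up to the end of the first such epoch gives
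\begin{equation}\label{eq:total}
\frac{\bar k}{2}\le D\log_2D+26D+7D+\sum_{\ell=1}^{\bar\ell}E_\ell G_\ell .
\end{equation}
Since $E_\ell\le7D$, part~(a) follows.

For part~(b), fix $\ell$. Let $t_\ell$ be the first round in which an epoch of level $\ell$ starts while all agents have level $\ell$. This is a stopping time. If $t_\ell=\infty$, then $G_\ell=0$, and we put $w_\ell:=0$. Otherwise, let $w_\ell$ be the number of mixed rounds with maximum level $\ell$; all of these precede $t_\ell$. By Proposition~\ref{prop:waste},
\begin{equation}\label{eq:w}
\textstyle\sum_\ell w_\ell\le D\log_2D .
\end{equation}

Let $t_\ell<\infty$. Each agent enters level $\ell$ with $p_i=1$. Every epoch of level $\ell$ in which it took part before $t_\ell$ began in one of these $w_\ell$ consecutive rounds. So there were at most $a:=\lceil w_\ell/E_\ell\rceil$ such epochs, and $2^{-a}\le p_i\le1$ at round $t_\ell$. At that time $P/p_o\le n2^a$ and $2^{|\log_2(2P)|}\le2n2^a$. The value $\Phi_\ell$ of~\eqref{eq:Phi} at round $t_\ell$ therefore satisfies
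\[
\ln\Phi_\ell\le\ln\big(2(n2^a)^3\big)\le7\ln n+3w_\ell/E_\ell .
\]

The epochs counted by $G_\ell$ are consecutive and start at $t_\ell$. We apply Lemma~\ref{lem:drift} $q$ times and use that the potential~\eqref{eq:Phi} is at least $1$. Conditionally on the history before $t_\ell$, this yields
\[
\Prob(G_\ell\ge q)\le0.996^{\,q}\,\Phi_\ell\le e^{-q/250}\,\Phi_\ell .
\]
Hence, except with probability $\delta/n$,
\[
G_\ell\le250\ln(n\Phi_\ell/\delta)\le250\big(8\ln(n/\delta)+3w_\ell/E_\ell\big).
\]
There are fewer than $n$ levels. By~\eqref{eq:sums} and~\eqref{eq:w}, with probability at least $1-\delta$,
\[
\sum_\ell E_\ell G_\ell\le250\big(104\,D\ln(n/\delta)+3D\log_2D\big).
\]
Inserting this into~\eqref{eq:total} and using $D<n$ proves~(b).
\end{proof}

\begin{remark}
Part~(a) holds for all coin outcomes. Letting every candidate initiate Wave~1 therefore gives a deterministic protocol with the same bound. Part~(b) implies $\Exp\,\bar k=O(D\log n)$.
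\end{remark}

\subsection{Comparison with the standard approach}
An iteration occupies two time slots. By Theorem~\ref{thm:main}(a), the protocol never uses more than a constant times the $nD$ slots that the standard approach needs in the worst case, and it requires no assignment of slots to agents. Under non-anticipating fading, Theorem~\ref{thm:main}(b) shows that it uses only a fraction $O(\log n/n)$ of these slots with probability at least $1-1/n$, on every strongly connected topology. The comparison is asymptotic: our constants are large and have not been optimized.

\section{Lower Bounds on the Convergence Time}\label{sec:lower}
\subsection{Key idea}
Let $2\le D<n$ and $s:=n-D+1$. The graph $\mathcal{G}_{n,D}$ has \emph{sources} $1,\dots,s$ and a directed path of \emph{relays} $q_1\to\dots\to q_{D-1}$. Every source has an arc to the \emph{hub} $q_1$ and an arc from $q_{D-1}$. The graph has $n$ nodes, is strongly connected, and has diameter $D$.

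A transmission by a source takes $D$ iterations to influence the actions of the sources. We choose the initial values in nested clusters, so that the largest ones look alike to any given measurable rule. When several sources transmit together, the fading hides the small differences among those with the larger values. Each pass around the loop then separates only a limited number of sources from the top cluster.

\subsection{Preliminary Results}
In this section Assumption~\ref{ass:iid} holds. After an affine change of variables, $S=[0,1]$. We encode $\bot$ as $-1$, so that sufficiently close action vectors have the same transmitters.

\begin{proposition}\label{prop:shift}
Let $X\in\mathbb{R}^d$ have a conditional density given a random element $W$, and let $f$ be a bounded Borel function. Let $\Delta$ be independent of $(W,X)$, with $|\Delta|\le\eta$. Then $f(W,X+\Delta)-f(W,X)\to0$ in probability as $\eta\to0$, uniformly in the law of $\Delta$.
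\end{proposition}
\begin{proof}
For fixed $w$, continuity of translations gives $f(w,\cdot+z)\to f(w,\cdot)$ in $L^1_{\mathrm{loc}}$ as $z\to0$. Since $f$ is bounded, the convergence also holds in $L^1$ of any absolutely continuous probability law. Dominated convergence gives $\Exp|f(W,X+z)-f(W,X)|\to0$. Now integrate over the law of $\Delta$.
\end{proof}

For a vector $\omega$ of source actions, let $\Lambda(\omega)$ be the law of the hub's observation~\eqref{eq:Y}.

\begin{proposition}\label{prop:tv}
If $\omega$ has transmitters and they all send the same value $a$, then $\Lambda(\omega)$ is absolutely continuous with respect to length on the line $\{(at,t)\mid t\in\mathbb{R}\}$. If two transmitted values differ, then $\Lambda(\omega)$ has a density on $\mathbb{R}^2$, and $\Lambda$ is continuous at $\omega$ in total variation.
\end{proposition}
\begin{proof}
The first claim holds because a sum of fading coefficients has a density. For the second, pick two transmitters with different values, and append the coefficients of all other transmitters to the observation. The result is $M\xi$, where $\xi$ is the vector of the transmitters' coefficients and $M$ is an invertible matrix that depends continuously on $\omega$.

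If $\xi$ has density $\varphi$, then $M\xi$ has density $|\det M|^{-1}\varphi\circ M^{-1}$. This depends continuously on $M$ in $L^1$, as is clear for continuous compactly supported $\varphi$ and follows by approximation in general. Passing to a marginal does not increase total variation distance.
\end{proof}

\subsection{Limits for Arbitrary Protocols}
The protocols below may be designed for the given graph and fading law.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:iid} hold, let $2\le D<n$ and $s=n-D+1$, and let the network be $\mathcal{G}_{n,D}$.
\begin{itemize}
\item[(a)] For every anonymous protocol, there is an initial state with $\Prob(\bar k\ge sD)>0$.
\item[(b)] For every protocol, there is an initial state with
\[
\Prob\Big(\bar k\ge\frac{D\ln s}{4\ln(3D)}\Big)\ge1-s^{-1/4}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: types and blocks.}
All relays get the initial value $0$. Each source $j$ has a \emph{type} $\tau_j\in[0,1]^d$, whose first coordinate is $x_{j0}$. For~(b), take $d=1$. For~(a), take $d=2$. The second coordinate then generates the seed of $j$ and all coefficients on its incoming arc, through one fixed Borel map that sends the uniform law to their correct joint law. In both cases, let $\Theta$ collect all seeds and coefficients not included in the types, except the coefficients on arcs entering the hub.

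For $b\ge0$, let $B_b:=\{bD,\dots,(b+1)D-1\}$, and let $H_b$ consist of the hub's observations before this block. Given $\Theta$, the action of $q_t$ at iteration $k$ is determined by the hub's observations up to iteration $k-t$. The sources hear only $q_{D-1}$. So for $k\in B_b$ there are Borel functions with
\begin{equation}\label{eq:f}
\omega_j(k)=f_{jk}(\tau_j,\Theta,H_b),\quad x_j(k)=F_{jk}(\tau_j,\Theta,H_b)
\end{equation}
for every source $j$. In case~(a), they do not depend on $j$. Given the types, $\Theta$ and $H_b$, the hub's observations in $B_b$ are independent with laws $\Lambda(\omega(k))$.

We choose the types at random. Let $U_1,\dots,U_s$ be uniform on $(0,1)^d$ and let $\pi$ be a uniform permutation of $\{1,\dots,s\}$, all independent of each other and of everything else. For parameters $\epsilon_r\in(0,1/s]$, put
\[
v_r:=\epsilon_1U_1+\dots+\epsilon_rU_r,\qquad \tau_j:=v_{\pi(j)} .
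\]
We call $\pi(j)$ the \emph{rank} of $j$. The first coordinate of $v_s$ is $x^*$.

\emph{Step 2: an auxiliary process.}
We generate histories $\hat H_b$ and integers $J_b$, starting from the empty history and $J_0=0$. Suppose that the process is still running after $b$ blocks, with $J:=J_b<s$. Abbreviate $f_{jk}(\cdot):=f_{jk}(\cdot,\Theta,\hat H_b)$, and put
\[
A_k:=\{j\mid\pi(j)>J,\ f_{jk}(v_{J+1})\ne\bot\},\qquad k\in B_b .
\]
Let $J'=J_{b+1}$ be the least integer greater than $J$ such that every non-empty $A_k$ contains a source of rank at most $J'$. If $J'=s$, the process stops and is called \emph{exhausted}. Otherwise, put
\[
\hat\omega_j(k):=f_{jk}\big(v_{\min(\pi(j),J'+1)}\big).
\]
If for some $k\in B_b$ the set of transmitters of rank greater than $J$ in $\hat\omega(k)$ differs from $A_k$, the process stops and is called \emph{aborted}. If not, it continues: we obtain $\hat H_{b+1}$ by appending independent observations with laws $\Lambda(\hat\omega(k))$, $k\in B_b$. In that case, by the choice of $J'$,
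\begin{equation}\label{eq:anchor}
\begin{gathered}
\text{each $\hat\omega(k)$ has either no transmitter}\\
\text{or a transmitter of rank at most $J'$.}
\end{gathered}
\end{equation}

Let $\cE_{b,J}$ be the event that the process is running after $b$ blocks with $J_b=J$. It has two properties.

(P1) The event $\cE_{b,J}$, and $\hat H_b$ on this event, are generated from $\Theta$, $v_1,\dots,v_{J+1}$, the truncated ranks $\min(\pi(j),J+1)$, and fresh randomness. This follows from the construction by induction. In particular, they do not involve $\epsilon_{J+2},\dots,\epsilon_s$. Given these data, the variables $U_{J+2},\dots,U_s$ and the order of the sources of rank greater than $J$ remain independent and uniform.

(P2) On $\cE_{b,J}$, the vector $v_{J+1}$ has a conditional density given $(\pi,\Theta,\hat H_b,v_1,\dots,v_J)$.

For $b=0$, (P2) is clear. To prove it for $b+1$, fix $J<J'<s$, work on $\cE_{b,J}\cap\{J_{b+1}=J'\}$, and put
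\begin{equation}\label{eq:W}
W:=(\pi,\Theta,\hat H_b,v_1,\dots,v_{J'}).
\end{equation}
By (P1), $U_{J'+1}$ is uniform and independent of $W$, so $v_{J'+1}$ has a density given $W$. Let $\nu_k$ be the sum of area on $\mathbb{R}^2$, the unit mass at the origin, and length on the lines $\{(\hat\omega_j(k)t,t)\}$ of the transmitters $j$ of rank at most $J'$. This $\sigma$-finite measure depends only on $W$. If the process continues, then $\Lambda(\hat\omega(k))\ll\nu_k$ by~\eqref{eq:anchor} and Proposition~\ref{prop:tv}. Given $W$, the joint law of $v_{J'+1}$ and the new observations, restricted to continuation, is thus absolutely continuous with respect to the product of Lebesgue measure and the $\nu_k$. This proves (P2).

\emph{Step 3: comparison with the true process.}
Call a function of $(\epsilon_1,\dots,\epsilon_s)$ \emph{negligible} if it is bounded by a finite sum of terms of the following kind: for some $r<s$, the term tends to zero as $(\epsilon_{r+1},\dots,\epsilon_s)\to0$ with $\epsilon_1,\dots,\epsilon_r$ fixed. A negligible function can be made arbitrarily small by choosing $\epsilon_1,\epsilon_2,\dots$ in this order, each small enough given its predecessors.

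An abortion on $\cE_{b,J}$ requires
\[
\mathbf{1}\{f_{jk}(v_r)=\bot\}\ne\mathbf{1}\{f_{jk}(v_{J+1})=\bot\}
\]
for some $j$, some $k\in B_b$ and some $r>J+1$. By (P1) and (P2), Proposition~\ref{prop:shift} applies with $X=v_{J+1}$ and $\Delta=v_r-v_{J+1}$. So the probability of an abortion is negligible.

Next let $\omega_j(k):=f_{jk}(v_{\pi(j)})$ be the actions that the true types would produce from the history $\hat H_b$. Fix $J$ and $J'$. The vectors $\omega(k)$ and $\hat\omega(k)$ can differ only at ranks $r>J'+1$. Let $\epsilon_{J'+2},\dots,\epsilon_s$ tend to zero, which leaves $\hat\omega(k)$ and the event of continuation unchanged. Use Proposition~\ref{prop:shift} with $W$ from~\eqref{eq:W}, $X=v_{J'+1}$ and $\Delta=v_r-v_{J'+1}$. We apply it to the functions
\[
f_{jk}(\cdot)\quad\text{and}\quad\mathbf{1}\{f_{jk}(\cdot)=\hat\omega_{j'}(k)\},\ \ \pi(j')\le J',
\]
all of which are determined by $W$. The first family shows that $\omega(k)\to\hat\omega(k)$ in probability. In particular, the transmitters coincide outside an event of vanishing probability. If the process continues, there are three cases.
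\begin{itemize}
\item Two transmitted values in $\hat\omega(k)$ differ. Then $\Lambda$ is continuous at $\hat\omega(k)$ by Proposition~\ref{prop:tv}.
\item Nobody transmits in $\hat\omega(k)$. Then $\omega(k)=\hat\omega(k)$ outside an event of vanishing probability.
\item All transmitters in $\hat\omega(k)$ send the same value. By~\eqref{eq:anchor}, one of them has rank at most $J'$. The second family then shows that $\omega(k)=\hat\omega(k)$ outside an event of vanishing probability.
\end{itemize}
Hence the expected total variation distance between $\Lambda(\omega(k))$ and $\Lambda(\hat\omega(k))$, restricted to continuation, is negligible.

Now run the true and the auxiliary process with the same $\pi$, $\Theta$ and $v_1,\dots,v_s$. While the histories agree and the auxiliary process continues, draw the next block from a maximal coupling. Then the probability that the auxiliary process is running after $b$ blocks but $H_b\ne\hat H_b$ is negligible.

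On $\cE_{b,J}$, the vector $v_s$ has a conditional density given $(\pi,\Theta,\hat H_b,v_1)$. For $b\ge1$ this follows from (P1), (P2) and $1\le J<s$. For $b=0$ it follows from $s\ge2$. Let $j$ be the source of rank $1$, and let $k=(b+1)D-1$. Then $F_{jk}(v_1,\Theta,\hat H_b)\ne x^*$ almost surely on $\cE_{b,J}$. If also $H_b=\hat H_b$, then $x_j(k)\ne x^*$ by~\eqref{eq:f}. Writing $\chi_b$ for the probability of exhaustion within the first $b$ blocks, we obtain
\begin{equation}\label{eq:reduction}
\Prob\big(\bar k\ge(b+1)D\big)\ge1-\chi_b-\text{negligible}.
\end{equation}

\emph{Step 4: proof of (a).}
Here $f_{jk}$ does not depend on $j$. Each $A_k$ is therefore empty or contains all sources of rank greater than $J$, so $J'=J+1$. Thus $\chi_{s-1}=0$. By~\eqref{eq:reduction}, we can choose the $\epsilon_r$ so that $\Prob(\bar k\ge sD)\ge1/2$ for our random types.

The law of $(\tau_1,\dots,\tau_s)$ is absolutely continuous on $[0,1]^{2s}$. So the conditional probability of $\bar k\ge sD$ given the types is positive on a set of positive Lebesgue measure. By Fubini's theorem, there is a choice of the first coordinates for which its integral over the second coordinates is positive. Independent uniform second coordinates reproduce the true law of the seeds and the fading. This proves~(a).

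\emph{Step 5: proof of (b).}
Put $R_b:=s-J_b$, and keep it constant once the process has stopped. On $\cE_{b,J}$, condition on the data in (P1), which determine the sets $A_k$. Choose a source $j_k$ in each non-empty $A_k$. By (P1), each number $s-\pi(j_k)+1$ is uniform on $\{1,\dots,R_b\}$. Moreover, $R_{b+1}+1$ is at least the smallest of these numbers, and it equals $R_b$ if all $A_k$ are empty. There are at most $D$ of them, so conditionally
\[
\Exp\,\frac1{\sqrt{R_{b+1}+1}}\le\frac{D}{R_b}\sum_{t=1}^{R_b}\frac1{\sqrt t}
\le\frac{2D}{\sqrt{R_b}}\le\frac{3D}{\sqrt{R_b+1}} .
\]
The inequality between the outer terms also holds after stopping. Exhaustion means $R_b=0$, so $\chi_b\le(3D)^b/\sqrt{s+1}$.

Take $b:=\lfloor\ln s/(4\ln(3D))\rfloor$. Then
\[
\chi_b\le s^{1/4}/\sqrt{s+1}<s^{-1/4}
\]
for all $\epsilon_1,\dots,\epsilon_s$. Choose these parameters so that the negligible term in~\eqref{eq:reduction} is smaller than the gap in the last inequality. The bound in~(b) then holds on average over the initial states, and hence for one of them.
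\end{proof}

\begin{corollary}\label{cor:opt}
Let Assumption~\ref{ass:iid} hold and let $2\le D<n$. Let $T(n,D)$ be the least integer $T$ such that some anonymous protocol, which may depend on $n$ and $D$, has $\bar k\le T$ almost surely for all initial states and all strongly connected digraphs with $n$ nodes and diameter $D$. Then
\[
(n-D+1)D\le T(n,D)\le nD .
\]
For $D\le n/2$, the protocol of Section~\ref{sec:main} attains $T(n,D)$ up to an absolute constant factor, without knowing $n$ or $D$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:known}, \ref{thm:main}(a) and~\ref{thm:lower}(a).
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} concerns exact agreement on real values, and its initial states may have extremely small gaps. It does not apply to values with a fixed word length, as considered in~\cite{abari,scalable}.
\end{remark}

\section{Conclusion}\label{sec:concl}
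Over a noiseless fading channel, anonymous agents without any knowledge of their strongly connected network can achieve exact max-consensus in $O(nD)$ iterations, whatever the fading. For non-anticipating fading, they need $O(D\log n)$ iterations with high probability. Under i.i.d.\ fading with a density and for $2\le D\le n/2$, the first bound has the optimal worst-case order among anonymous protocols, and the second is within a factor $O(\log D)$ of the optimum among all protocols.

We have not closed this last gap. Also, the graph $\mathcal{G}_{n,D}$ has one-way links for $D\ge3$, so bidirectional networks of large diameter may admit faster protocols. Finally, our protocols rely on exact comparisons and a common clock, and the analysis does not cover noise or asynchronous operation.

\begin{thebibliography}{99}
\bibitem{source} F.~Molinari, N.~Agrawal, S.~Sta\'nczak, and J.~Raisch, ``Max-consensus over fading wireless channels,'' \emph{IEEE Trans. Control Netw. Syst.}, 2021. Numbering refers to arXiv:2005.05629.
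\bibitem{ideal} F.~Molinari, S.~Sta\'nczak, and J.~Raisch, ``Exploiting the superposition property of wireless communication for max-consensus problems in multi-agent systems,'' arXiv:1805.06724, 2018.
\bibitem{nejad} B.~M. Nejad, S.~A. Attia, and J.~Raisch, ``Max-consensus in a max-plus algebraic setting: The case of fixed communication topologies,'' in \emph{Proc. Int. Symp. Information, Communication and Automation Technologies}, 2009.
\bibitem{iutzeler} F.~Iutzeler, P.~Ciblat, and J.~Jakubowicz, ``Analysis of max-consensus algorithms in wireless channels,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~11, pp.~6103--6107, 2012.
\bibitem{rikos} A.~I. Rikos, J.~Hu, T.~Charalambous, and K.~H. Johansson, ``Max-consensus with deterministic convergence in directed graphs with unreliable communication links,'' arXiv:2402.18719.
\bibitem{stich} K.~Stich, B.~Perner, F.~Laue, T.~Reissland, and N.~Franchi, ``Convergence time distributions for max-consensus over unreliable networks,'' arXiv:2604.16069, 2026.
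\bibitem{abari} O.~Abari, H.~Rahul, and D.~Katabi, ``Over-the-air function computation in sensor networks,'' arXiv:1612.02307, 2016.
\bibitem{scalable} N.~Agrawal, M.~Frey, and S.~Sta\'nczak, ``A scalable max-consensus protocol for noisy ultra-dense networks,'' arXiv:1903.02885, 2019.
\bibitem{dufoulon} F.~Dufoulon, J.~Burman, and J.~Beauquier, ``Beeping a deterministic time-optimal leader election,'' in \emph{Proc. DISC}, 2018.
\bibitem{martel} C.~U. Martel, ``Maximum finding on a multiple access broadcast network,'' \emph{Inf. Process. Lett.}, vol.~52, 1994.
\bibitem{shiau} S.-H. Shiau and C.-B. Yang, ``A fast maximum finding algorithm on broadcast communication,'' in \emph{Proc. COCOON}, LNCS 959, 1995.
\bibitem{bgi} R.~Bar-Yehuda, O.~Goldreich, and A.~Itai, ``Efficient emulation of single-hop radio network with collision detection on multi-hop radio network with no collision detection,'' \emph{Distrib. Comput.}, vol.~5, 1991.
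\bibitem{gh} M.~Ghaffari and B.~Haeupler, ``Near optimal leader election in multi-hop radio networks,'' in \emph{Proc. SODA}, 2013.
\bibitem{cd} A.~Czumaj and P.~Davies, ``Communicating with beeps,'' arXiv:1505.06107.
\bibitem{hajek} B.~Hajek and T.~van Loon, ``Decentralized dynamic control of a multiaccess broadcast channel,'' \emph{IEEE Trans. Autom. Control}, vol.~27, no.~3, 1982.
\bibitem{cjp} Y.-J. Chang, W.~Jin, and S.~Pettie, ``Simple contention resolution via multiplicative weight updates,'' in \emph{Proc. SOSA}, 2019.
\bibitem{fl} G.~N. Frederickson and N.~A. Lynch, ``Electing a leader in a synchronous ring,'' \emph{J. ACM}, vol.~34, no.~1, 1987.
\end{thebibliography}

\end{document}
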